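\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Pathwise Proof of Strong Convergence\\
for Probabilistic Time Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If independent centred Gaussian noise of variance $O(h^{2p+1})$ is added to
each step of an integrator of order $q$ for an ordinary differential equation,
the resulting random solution converges strongly with order $\min\{p,q\}$.
This is the main theorem of Conrad, Girolami, S\"arkk\"a, Stuart and Zygalakis
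(2015). We give a simpler proof. Once the sum of the local errors is
subtracted from the global error, the remainder obeys a linear differential
inequality along every sample path. One integration then yields the theorem,
on and off the mesh simultaneously, with explicit constants. The only
probabilistic input is that the variances of uncorrelated terms add.
\end{abstract}

\section{Introduction and Motivation}

A probabilistic integrator represents discretisation error by perturbing each
step of a classical method at random. Its samples are useful only if the
perturbations do not spoil the accuracy of that method. Conrad, Girolami,
S\"arkk\"a, Stuart and Zygalakis \cite[Theorem~2.2]{CGSSZ} supplied the basic
guarantee for ordinary differential equations (ODEs): with step-size $h$,
truncation errors of size $h^{q+1}$ and centred independent perturbations of
size $h^{p+1/2}$ lead to a global error of size $h^{\min\{p,q\}}$.

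The difficulty is that the two kinds of local error accumulate differently.
Over $N$ steps the truncation errors may build up by a factor $N$, whereas the
noise must be shown to build up only by a factor $\sqrt N$, even though each
perturbation passes through the nonlinear dynamics of all later steps. The
established proofs detect this cancellation one step at a time, through a
recursion for the squared error.

Here we add up the local errors first, with no dynamics applied to them. In
this plain sum the factors $N$ and $\sqrt N$ are immediate. The global error
is then bounded in terms of the sum by a deterministic calculation. This
proves the whole theorem, under weaker hypotheses and with a stronger
conclusion between mesh points.

\subsection{Review of existing work}

The proof in \cite{CGSSZ} has five ingredients:
\begin{enumerate}
\item[(i)] a Lipschitz bound $1+O(h)$ for the flow-map, itself obtained from
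Gronwall's inequality;
\item[(ii)] expansion of the squared error, in which one cross term vanishes
because the new noise is independent of the current state;
\item[(iii)] the Cauchy--Schwarz inequality with weights $h^{\pm1/2}$ for the
other cross term;
\item[(iv)] a discrete Gronwall inequality;
\item[(v)] a second argument, by conditioning, for times between mesh points.
\end{enumerate}
Lie, Stuart and Sullivan \cite[Theorem~3.4]{LSS19} add a martingale argument,
which brings the maximum over the mesh inside the expectation, and they
require only the flow, rather than the vector field, to be Lipschitz.
Recursions for the squared error are also used for multistep methods
\cite{TZC}, random time-steps \cite{AG} and operator equations
\cite[Proposition~3.6]{LSS22}. The shortest related argument known to us is
that of Lie, Stahn and Sullivan \cite[Lemma~2.6 and Theorem~2.8]{LSS22}, who
apply the triangle inequality at each step. It allows dependent, biased noise,
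but gives only the order $\min\{p-\frac12,q\}$ in the present normalisation,
and so does not prove the theorem. Their Remark~2.10 points out that the
proofs of the full order rely on expanding the squared error.

The proof below reaches the full order with (i)--(v) replaced by Pythagoras'
theorem for the noise alone and one integrating factor. Its ideas have
well-known antecedents. Measuring local errors through their partial sums is
due to Spijker \cite{Spijker}, and was carried over to stochastic schemes by
Beyn and Kruse \cite{BK}; see also Kruse and Wu \cite{KW}. Fluid limits of
Markov chains are proved by isolating a martingale and applying Gronwall's
inequality pathwise \cite{Kurtz}, \cite[Section~4.1]{DN}. Subtracting additive
noise to obtain an equation with differentiable paths is a standard device for
stochastic evolution equations \cite{DZ}. Our contribution is to apply these
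ideas to the theorem of \cite{CGSSZ}, subtracting the \emph{entire} local
error, in continuous time. What is left is, on each step and up to a constant,
a difference of two exact solutions. Consequently no stability estimate for
either the scheme or the flow has to be established beforehand. We have not
found this proof in the literature on probabilistic integrators.

Section~\ref{sec:form} recalls the method and Section~\ref{sec:strong}
contains the theorem and its complete proof. Section~\ref{sec:more}, on which
that proof does not depend, gives an example and a by-product concerning
higher moments. Section~\ref{sec:concl} describes the scope of the argument.

\section{Convergence via Accumulated Local Errors}

Let $u:[0,T]\to\R^n$ solve
\begin{equation}\label{eq:ode}
\frac{du}{dt}=f(u),\qquad u(0)=u_0,
\end{equation}
and write $\Phi_t$ for the flow-map of this ODE. For an integer $N\ge1$ put
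$h=T/N$, $t_k=kh$ and $u_k=u(t_k)$. The Euclidean norm and inner product are
$|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|X\|=(\E|X|^2)^{1/2}$ for a
random vector $X$.

\subsection{Probabilistic time-integrators: the setting}\label{sec:form}

A deterministic one-step method is a family of Borel maps
$\Psi_s:\R^n\to\R^n$, $0\le s\le h$, with $\Psi_0$ the identity. Given random
functions $\xi_0,\dots,\xi_{N-1}:[0,h]\to\R^n$ with $\xi_k(0)=0$, the
integrator of \cite{CGSSZ} starts from $U_0=u_0$ and sets
\begin{equation}\label{eq:method}
U(t_k+s)=\Psi_s(U_k)+\xi_k(s)\quad(0\le s\le h),
\qquad U_{k+1}=U(t_{k+1}).
\end{equation}
The formulas for neighbouring steps agree at their common endpoint.

\subsection{Strong convergence result}\label{sec:strong}

There is one hypothesis on the noise and one on the deterministic problem. The
constants $A,B,L\ge0$ and $p,q>0$ do not depend on $h$.

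\begin{assumption}\label{a:noise}
For all $s,s'\in[0,h]$, all $k$ and all $j\ne k$,
\[
\E|\xi_k(s)|^2\le B^2s^{2p+1},\qquad
\E\langle\xi_j(s'),\xi_k(s)\rangle=0.
\]
\end{assumption}

\begin{assumption}\label{a:det}
For all $x,y\in\R^n$ and $s\in[0,h]$,
\[
|f(x)-f(y)|\le L|x-y|,\qquad |\Psi_s(x)-\Phi_s(x)|\le As^{q+1}.
\]
\end{assumption}

\begin{remark}
These conditions follow from Assumptions 1 and 2 of \cite{CGSSZ}, in which all
three inequalities appear. The $\xi_k$ there are integrals of independent
centred Gaussian processes, and hence are orthogonal. We make no use of
Gaussianity, of the covariance of $\xi_k(h)$ prescribed there, or of further
bounds on $f$ and its derivatives.
\end{remark}

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:noise} and \ref{a:det} hold. Then
\begin{equation}\label{eq:main}
\sup_{0\le t\le T}\|U(t)-u(t)\|
\le e^{LT}\bigl(AT\,h^q+B\sqrt T\,h^p\bigr).
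\end{equation}
In particular, for a constant $K$ independent of $h$,
\begin{equation}\label{eq:orig}
\max_{0\le k\le N}\E|u_k-U_k|^2\le Kh^{2\min\{p,q\}},\qquad
\sup_{0\le t\le T}\E|u(t)-U(t)|\le Kh^{\min\{p,q\}}.
\end{equation}
\end{theorem}

The bounds \eqref{eq:orig} are the two assertions of
\cite[Theorem~2.2]{CGSSZ}. Both follow from \eqref{eq:main}, since $h\le T$
and $\E|X|\le\|X\|$.

\begin{proof}
Let $R$ be the running total of the local errors:
\begin{equation}\label{eq:R}
R(0)=0,\qquad
R(t)=R(t_k)+U(t)-\Phi_{t-t_k}(U_k),\quad t\in[t_k,t_{k+1}].
\end{equation}
By \eqref{eq:method}, step $k$ contributes
$\Psi_s(U_k)-\Phi_s(U_k)+\xi_k(s)$ to $R(t)$, where $s\in[0,h]$ is the time
spent in that step up to $t$. Thus $R(t)$ is a sum of at most $N$ truncation
errors and at most $N$ orthogonal noise terms. The triangle inequality for the
former and Pythagoras' theorem for the latter give
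\begin{equation}\label{eq:Rbound}
\|R(t)\|\le N\,Ah^{q+1}+\sqrt N\,Bh^{p+1/2}=AT\,h^q+B\sqrt T\,h^p.
\end{equation}

Now fix a sample path and put $z=U-u-R$, so that $z(0)=0$. By \eqref{eq:R},
\[
z(t)+R(t_k)=\Phi_{t-t_k}(U_k)-u(t),\qquad t\in[t_k,t_{k+1}].
\]
The right-hand side is a difference of two solutions of the ODE. Hence $z$ is
$C^1$ on each closed interval $[t_k,t_{k+1}]$, and there
\[
|z'(t)|=\bigl|f\bigl(\Phi_{t-t_k}(U_k)\bigr)-f\bigl(u(t)\bigr)\bigr|
\le L|z(t)|+L|R(t_k)|.
\]
The nondecreasing function $w(t)=\int_0^t|z'(s)|\,ds$ dominates $|z(t)|$, so
$(e^{L(T-t)}w)'\le Le^{L(T-t)}|R(t_k)|$ on the same interval. Integrating over
$[0,T]$ bounds $w(T)$, and we obtain
\begin{equation}\label{eq:path}
|U(t)-u(t)|\le|R(t)|+w(T)\le|R(t)|+\sum_{k=0}^{N-1}c_k|R(t_k)|,
\qquad c_k=\int_{t_k}^{t_{k+1}}Le^{L(T-s)}\,ds.
\end{equation}
The $c_k$ are nonnegative constants with $1+\sum_kc_k=e^{LT}$. Taking
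$\|\cdot\|$ in \eqref{eq:path} and inserting \eqref{eq:Rbound} proves
\eqref{eq:main}.
\end{proof}

\subsection{Sharpness and higher moments}\label{sec:more}

Neither exponent in \eqref{eq:main} can be improved.

\begin{example}
Take $n=1$, $f=0$, $\Psi_s(x)=x+As^{q+1}$ and $\xi_k(s)=Bs^{p+1/2}G_k$, with
$G_k$ independent standard normal variables. Then $U-u=R$ and
\[
\|U(T)-u(T)\|^2=A^2T^2h^{2q}+B^2Th^{2p}.
\]
So \eqref{eq:main}, with $L=0$, is attained up to a factor of at most
$\sqrt2$.
\end{example}

Because \eqref{eq:path} holds for every sample path, other norms can be
applied to it. For $r\ge1$ write $\|X\|_r=(\E|X|^r)^{1/r}$, and let
$\gamma_r$ be the value of this norm for a standard normal variable.

\begin{corollary}\label{c:max}
Let Assumptions \ref{a:noise} and \ref{a:det} hold, and let the $\xi_k(h)$ be
independent centred Gaussian vectors, as in \cite{CGSSZ}. Then, for
$2\le r<\infty$,
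\[
\Bigl\|\max_{0\le k\le N}|U_k-u_k|\Bigr\|_r
\le e^{LT}\bigl(AT\,h^q+2\gamma_rB\sqrt T\,h^p\bigr).
\]
\end{corollary}

For $r=2$ this order is contained in \cite[Theorem~3.4]{LSS19}. For larger
$r$, the bounds in \cite[Theorem~3.5]{LSS19} and \cite[Theorem~2.8]{LSS22},
which hold for more general noise and flows, have $p-\frac12$ in place of $p$.

\begin{proof}
With $S_k=\sum_{j<k}\xi_j(h)$, inequality \eqref{eq:path} gives
\[
\max_k|U_k-u_k|\le e^{LT}\max_k|R(t_k)|
\le e^{LT}\Bigl(AT\,h^q+\max_k|S_k|\Bigr).
\]
Doob's inequality \cite[Chapter~14]{Williams} states that
$\|\max_{k\le N}M_k\|_r\le\frac r{r-1}\|M_N\|_r$ for every nonnegative
submartingale $M$ and every $r>1$. With $M_k=|S_k|$ it yields
$\|\max_k|S_k|\|_r\le2\|S_N\|_r$. The coordinates $S_N^i$ are centred
Gaussian, so the triangle inequality in $L^{r/2}$ gives
\[
\|S_N\|_r^2\le\sum_{i=1}^n\|S_N^i\|_r^2
=\gamma_r^2\,\E|S_N|^2\le\gamma_r^2B^2Th^{2p}.\qedhere
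\]
\end{proof}

\section{Conclusions}\label{sec:concl}

The strong convergence theorem of \cite{CGSSZ} rests on two separate facts.
The bound \eqref{eq:Rbound} on the sum of the local errors involves no error
propagation, and the bound \eqref{eq:path} on the global error involves no
probability. To treat a different noise model one need only estimate its
partial sums.

The argument uses the global Lipschitz condition on $f$, which is a hypothesis
of the original theorem. It does not recover the extension in \cite{LSS19} to
vector fields for which only the flow is Lipschitz. The weak error and finite
element results of \cite{CGSSZ} are separate statements and have not been
considered here.

\begin{thebibliography}{99}

\bibitem{AG}
A.~Abdulle and G.~Garegnani.
Random time step probabilistic methods for uncertainty quantification in
chaotic and geometric numerical integration.
\emph{Stat. Comput.} 30 (2020). arXiv:1801.01340.

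\bibitem{BK}
W.-J.~Beyn and R.~Kruse.
Two-sided error estimates for the stochastic theta method.
\emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010).

\bibitem{CGSSZ}
P.~Conrad, M.~Girolami, S.~S\"arkk\"a, A.~Stuart and K.~Zygalakis.
Probability measures for numerical solutions of differential equations.
arXiv:1506.04592 (2015).

\bibitem{DZ}
G.~Da Prato and J.~Zabczyk.
\emph{Stochastic Equations in Infinite Dimensions}.
Cambridge University Press, 1992.

\bibitem{DN}
R.~W.~R.~Darling and J.~R.~Norris.
Differential equation approximations for Markov chains.
\emph{Probab. Surv.} 5 (2008), 37--79. arXiv:0710.3269.

\bibitem{KW}
R.~Kruse and Y.~Wu.
A randomized Milstein method for stochastic differential equations with
non-differentiable drift coefficients. arXiv:1706.09964 (2017).

\bibitem{Kurtz}
T.~G.~Kurtz.
Solutions of ordinary differential equations as limits of pure jump Markov
processes. \emph{J. Appl. Probab.} 7 (1970), 49--58.

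\bibitem{LSS22}
H.~C.~Lie, M.~Stahn and T.~J.~Sullivan.
Randomised one-step time integration methods for deterministic operator
differential equations. \emph{Calcolo} 59 (2022). arXiv:2103.16506.

\bibitem{LSS19}
H.~C.~Lie, A.~M.~Stuart and T.~J.~Sullivan.
Strong convergence rates of probabilistic integrators for ordinary
differential equations. \emph{Stat. Comput.} 29 (2019). arXiv:1703.03680.

\bibitem{Spijker}
M.~N.~Spijker.
On the structure of error estimates for finite-difference methods.
\emph{Numer. Math.} 18 (1971), 73--100.

\bibitem{TZC}
O.~Teymur, K.~Zygalakis and B.~Calderhead.
Probabilistic linear multistep methods. arXiv:1610.08417 (2016).

\bibitem{Williams}
D.~Williams.
\emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}
\end{document}
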